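# On Equivalence of Epistemic Logic Programs under Arity-Bounded Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epistemic Logic Programs (ELPs) allow rules to refer to what holds across all answer sets. Whether one ELP may replace another depends on the rules that can be added to both. Two cases have been studied: added facts give uniform equivalence, and arbitrary added rules give strong equivalence. In Answer Set Programming, all bounds on the sizes of the heads, positive bodies and negative bodies of the added rules lead to one of these two notions. We show that for ELPs such bounds yield infinitely many notions, and we determine the complexity of every one of them. Our results concern ground ELPs under the semantics of Shen and Eiter, with double negation allowed in rule bodies and fresh atoms allowed in the added rules. Each notion is complete for one of coNP, $\Pi^P_2$, $\Pi^P_3$, $\Pi^P_4$, EXP and coNEXP. In particular, merely allowing the added facts to be disjunctive makes equivalence EXP-complete for candidate world views and coNEXP-complete for world views. The $\Pi^P_2$-complete notion lies strictly between uniform and strong equivalence and is characterized by UE-models. This answers a question of Faber, Morak and Woltran.

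## 1 Introduction

Epistemic Logic Programs (ELPs) were introduced by Gelfond (1991) to reason about incomplete information in Answer Set Programming (ASP). In the version of Shen and Eiter (2016), a rule body may contain the expression $\mathbf{not}\,\ell$, which says that the literal $\ell$ fails in some answer set. A self-consistent guess on these expressions yields a collection of answer sets, called a *candidate world view* (CWV). The CWVs with maximal guesses are the *world views* (WVs).

To replace one program by another, we must know that they agree in every *context*, that is, together with every set of rules that may be added. Faber, Morak and Woltran (2019a) showed that *strong equivalence* of ELPs, where contexts are arbitrary, is coNP-complete. They then studied *uniform equivalence*, where contexts are sets of facts, and showed that it is $\Pi^P_3$-complete for CWVs and $\Pi^P_3$-hard for WVs (Faber et al. 2019b). They asked whether there are notions between the two, preferably of intermediate complexity.

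For ASP, bounding the shape of context rules produces nothing new. Facts and rules $a\gets b$ already give strong equivalence (Lifschitz et al. 2001), while disjunctive facts still give uniform equivalence (Pearce and Valverde 2004; Woltran 2008). Research has therefore turned to restricting the atoms that contexts may use or that are compared (Eiter et al. 2005; Woltran 2008). For ELPs, however, the shape of the rules matters.

**Example 1.** Gelfond (1991) and Shen and Eiter (2016) express the closed world assumption for an atom $a$ by the rules
$$a'\gets\neg\,\mathbf{not}\,\neg a\qquad\text{and}\qquad a'\gets\mathbf{not}\,a,$$
respectively. These rules are uniformly equivalent (Faber et al. 2019b). After adding $a\vee b$, the first has the WV $\{\{a\},\{b\}\}$, and the second has the WV $\{\{a,a'\},\{b,a'\}\}$.

Uniform equivalence thus does not justify a replacement when the input is incomplete, which is the situation that ELPs were designed for. In this paper, we study all classes of contexts whose rules have at most $h$ head atoms, $p$ positive body atoms and $n$ negated body atoms. Parametrizing programs by such arities follows Truszczyński (2011), who used them to classify reasoning problems. Our programs are ground and may contain doubly negated atoms. Contexts may use all atoms of the programs as well as fresh ones, and no atom is hidden.

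| Contexts | $h$ | $p$ | $n$ | CWV | WV |
|---|---|---|---|---|---|
| facts or unary rules | $1$ | $\le1$ | $0$ | $\Pi^P_3$ | $\Pi^P_4$ |
| bounded disjunctive facts | $2\le h<\infty$ | $0$ | $0$ | $\Pi^P_3$ | coNEXP |
| disjunctive facts | $\infty$ | $0$ | $0$ | EXP | coNEXP |
| Horn | $1$ | $\ge2$ | $0$ | coNEXP | coNEXP |
| dual Horn | $\ge2$ | $1$ | $0$ | coNEXP | coNEXP |
| positive | $\ge2$ | $\ge2$ | $0$ | coNP | coNEXP |
| negative | any | $0$ | $\ge1$ | $\Pi^P_2$ | $\Pi^P_2$ |
| general | any | $\ge1$ | $\ge1$ | coNP | coNP |

*Table 1. Completeness results for equivalence of ELPs. They hold whether or not contexts may contain constraints. The cases of uniform CWV-equivalence and of unrestricted contexts are due to Faber et al. (2019a; 2019b).*

**Contributions.** Our main results are as follows.

- We determine the complexity of equivalence for every choice of $h$, $p$ and $n$, for both CWVs and WVs (Table 1). Although uniform and strong equivalence lie in the polynomial hierarchy, several notions between them provably have no polynomial-time algorithm.
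- We characterize equivalence under negative contexts by the UE-models of the epistemic reducts. This notion generalizes uniform equivalence of ASP, is the same for CWVs and WVs, and answers the question above.
- We show that disjunctive facts of growing width yield an infinite strict hierarchy. For unbounded width, we characterize CWV-equivalence by greatest fixed points and show that the smallest separating context can be exponentially large.

**Organization.** Section 2 fixes the definitions. Section 3 introduces, characterizes and compares the equivalence notions. Section 4 proves the classification, and Section 5 concludes.

## 2 Preliminaries

**Answer Set Programming.** A *logic program* over a finite set $\mathcal A$ of atoms is a finite set of rules
$$a_1\vee\dots\vee a_l\gets a_{l+1},\dots,a_m,\neg\ell_1,\dots,\neg\ell_k,$$
where each *literal* $\ell_i$ is an atom or a negated atom. A rule is *positive* if $k=0$, and a *constraint* if $l=0$. It is *unary* if it is a fact $a$ or has the form $a\gets b$. Interpretations are subsets of $\mathcal A$, and models are defined classically.

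The *reduct* $P^Y$ keeps the rules of $P$ whose elements $\neg\ell_i$ are all true in $Y$, and deletes these elements. A *refuter* of a model $Y$ of $P$ is a proper subset $X\subset Y$ with $X\models P^Y$. The set $AS(P)$ of *answer sets* consists of the models without refuters.

Every $M\subseteq2^{\mathcal A}$ is the model set of a positive program, namely of its prime implicates written as rules. We use the standard correspondence between clause shapes and closure properties (cf. Schaefer 1978). These rules have at most one head atom if $M$ is closed under intersection, at most one body atom if $M$ is closed under union, and empty bodies if $M$ is upward closed. Conversely, each of these shapes implies the respective closure property. A positive program has no constraints iff the set of all atoms is a model.

**Strong and Uniform Equivalence for Logic Programs.** An *SE-model* of $P$ is a pair $(X,Y)$ where $Y\models P$ and $X$ is $Y$ or a refuter of $Y$. It is a *UE-model* if $X$ is $Y$ or a maximal refuter of $Y$.

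Two logic programs over $\mathcal A$ have the same SE-models iff they have the same answer sets after adding any unary program over $\mathcal A$ (Lifschitz et al. 2001; Turner 2003). They have the same UE-models iff they have the same answer sets after adding any set of facts over $\mathcal A$ (Eiter and Fink 2003). These conditions characterize strong and uniform equivalence, and deciding them is coNP-complete and $\Pi^P_2$-complete, respectively (see Pearce et al. 2009).

**Epistemic Logic Programs.** An *ELP* $\Pi=(\mathcal A,\mathcal E,\mathcal R)$ consists of atoms $\mathcal A$, a set $\mathcal E$ of *epistemic literals* $\mathbf{not}\,\ell$, and rules as above whose bodies may also contain $\xi$ and $\neg\xi$ for $\xi\in\mathcal E$. In particular, every logic program is an ELP, and bodies may contain $\neg\neg a$. Unions of ELPs are taken componentwise.

A *guess* is a set $\Phi\subseteq\mathcal E$. The *epistemic reduct* $\Pi^\Phi$ replaces $\mathbf{not}\,\ell$ by $\top$ if it belongs to $\Phi$, and by $\neg\ell$ otherwise. Triple negation is read as single negation.

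The *profile* of an interpretation $Y$ is
$$pr(Y)=\{\mathbf{not}\,\ell\in\mathcal E\mid Y\not\models\ell\},$$
and $Y$ is a *witness* for each element of its profile. A set of interpretations is *$\Phi$-compatible* if it is non-empty and the union of its profiles is $\Phi$. Such a set has a $\Phi$-compatible subset with at most $|\mathcal E|+1$ members.

**Definition 2** (Shen and Eiter 2016). A guess $\Phi$ is *successful* for $\Pi$ if $AS(\Pi^\Phi)$ is $\Phi$-compatible. In this case, $AS(\Pi^\Phi)$ is a *CWV* of $\Pi$. It is a *WV* if no proper superset of $\Phi$ is successful.

Note that a CWV determines its guess. ELPs that we compare always share $\mathcal A$ and $\mathcal E$.

A guess $\Phi$ is *realizable* in $\Pi$ if some set of models of $\Pi^\Phi$ is $\Phi$-compatible. The *SE-function* of $\Pi$ maps each realizable $\Phi$ to the SE-models of $\Pi^\Phi$, and all other guesses to $\emptyset$. Faber et al. (2019a) proved that two ELPs have the same CWVs (equivalently, WVs) in all contexts iff their SE-functions coincide, and that deciding this is coNP-complete.

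## 3 Intermediate Equivalences for ELPs

We first define the notions to be studied.

**Definition 3.** For $1\le h\le\infty$ and $0\le p,n\le\infty$, the class $\mathcal C[h,p,n]$ consists of the logic programs whose rules have between $1$ and $h$ head atoms, and bodies made of at most $p$ atoms and at most $n$ negated atoms. The class $\mathcal C^\bot[h,p,n]$ also allows empty heads. We call these the *arity classes*.

Let $W\in\{\text{CWV},\text{WV}\}$. A context $R$ *$W$-separates* two ELPs $\Pi_1$ and $\Pi_2$ if $\Pi_1\cup R$ and $\Pi_2\cup R$ have different sets of $W$s. The ELPs are *$W$-equivalent under* a class $\mathcal C$ if no $R\in\mathcal C$ $W$-separates them.

CWV-equivalence under $\mathcal C$ implies WV-equivalence under $\mathcal C$. The class $\mathcal C[1,0,0]$ gives uniform equivalence. We write $F$ for the set of fresh atoms of a context, that is, those outside $\mathcal A$.

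Our analysis rests on the fact that an interpretation cannot see the guess itself. The *local guess* of $Y$ under $\Phi$ is $\Phi\cup pr(Y)$.

**Lemma 4.**

1. Whether $Y$ is a model of $\Pi^\Phi$, and which refuters it has, depends only on $Y$ and its local guess $V$.
2. Let $\mu(Y,V)$ and $\kappa(X,Y,V)$ be CNFs over the membership bits of $X,Y\subseteq\mathcal A$ and $V\subseteq\mathcal E$. One can construct in polynomial time an ELP $\Pi$ over $\mathcal A$ and $\mathcal E$ such that, whenever $Y$ has local guess $V$ under $\Phi$, we have $Y\models\Pi^\Phi$ iff $\mu(Y,V)$. In this case, the refuters of $Y$ are the sets $X\subset Y$ with $\kappa(X,Y,V)$.

*Proof.* (1) The expression that replaces $\xi\in\mathcal E$ in $\Pi^\Phi$ is true in $Y$ iff $\xi\in V$, and the reduct evaluates it in $Y$.

(2) Represent the conditions $a\in Y$, $a\notin Y$, $\xi\in V$ and $\xi\notin V$ by the body elements $\neg\neg a$, $\neg a$, $\xi$ and $\neg\xi$. For each clause of $\mu$, take the constraint whose body represents the negation of that clause. These constraints define the required models, and vanish from the reduct with respect to any of them.

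For each clause of $\kappa$ and each $a\in\mathcal A$, build a rule from the negation of the clause. Represent conditions on $Y$ and $V$ as before. Put $a'$ in the body for each condition $a'\in X$, and in the head for each condition $a'\notin X$. Finally, add $a$ to the head and $\neg\neg a$ to the body. This rule is classically valid. A set $X\subset Y$ violates its reduct iff the clause is false and $a\in Y\setminus X$. As $Y\setminus X\ne\emptyset$, the claim follows. ∎

### 3.1 Contexts with Negation

The *UE-model function* of $\Pi$ maps each realizable guess $\Phi$ to the UE-models of $\Pi^\Phi$, and all other guesses to $\emptyset$.

**Theorem 5.** Let $\mathcal C$ be an arity class with $n\ge1$. If $p\ge1$, then CWV- and WV-equivalence under $\mathcal C$ coincide with strong equivalence. If $p=0$, then the following statements are equivalent:

1. $\Pi_1$ and $\Pi_2$ have the same UE-model function;
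2. they are CWV-equivalent under all ELP contexts in which only constraints have positive body atoms;
3. they are CWV-equivalent under $\mathcal C$;
4. they are WV-equivalent under $\mathcal C$.

*Proof.* The implications (2) ⇒ (3) ⇒ (4) are immediate.

**(1) ⇒ (2).** Let $R$ be a context as in (2), let $\Psi$ be successful for, say, $\Pi_1\cup R$, and let $\Phi=\Psi\cap\mathcal E$. Then $\Phi$ is realizable in $\Pi_1$, so $\Pi_1^\Phi$ and $\Pi_2^\Phi$ have the same UE-models, and hence the same models.

Let $Y\cup T$, with $Y\subseteq\mathcal A$ and $T\subseteq F$, be a model of $\Pi_i^\Phi\cup R^\Psi$. The reduct of $R^\Psi$ with respect to $Y\cup T$ consists of disjunctive facts and of constraints that all subsets of $Y\cup T$ satisfy. Its models below $Y\cup T$ are therefore upward closed. Hence $Y\cup T$ has a refuter iff it has one of the form $X\cup T'$ where $(X,Y)$ is a UE-model of $\Pi_i^\Phi$. Thus both programs have the same answer sets under $\Psi$.

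**(4) ⇒ (1), and the case $p\ge1$.** Assume that the UE-model functions (if $p=0$) or the SE-functions (if $p\ge1$) differ at $\Phi$. It suffices to find a WV-separating context in $\mathcal C$. Like Faber et al. (2019a), we use a context that isolates a list of interpretations.

Let $Y_1,\dots,Y_m\subseteq\mathcal A$ be distinct, and pair each $Y_j$ with a unary program $R_j$ over $\mathcal A$, which is a set of facts if $p=0$. Using fresh atoms $\bar a$, $d_j$ and $f$, let $R$ contain
$$\bar a\gets\neg a\ \ (a\in\mathcal A),\qquad d_j\gets\neg a\ \ (a\in Y_j),\qquad d_j\gets\neg\bar a\ \ (a\in\mathcal A\setminus Y_j),$$
the rules $f\gets\neg d_j$ and $f\gets\neg f$, and each rule of $R_j$ with $\neg d_j$ added to its body. Then $R\in\mathcal C$. In an answer set, $d_j$ is false iff the part in $\mathcal A$ equals $Y_j$, and the rules for $f$ force this for some $j$. Hence, for every logic program $P$ over $\mathcal A$, the answer sets of $P\cup R$ are those $Y_j$ with $Y_j\in AS(P\cup R_j)$, each extended by fresh atoms that depend only on $j$.

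By symmetry, there is a $\Phi$-compatible set $\mathcal I$ of models of $\Pi_1^\Phi$. List its members and pair each $Z\in\mathcal I$ with the facts $Z$. Then $\mathcal I$ yields a WV of $\Pi_1\cup R$, since no listed interpretation witnesses anything outside $\Phi$. If some $Z\in\mathcal I$ is not a model of $\Pi_2^\Phi$, we are done.

Otherwise, $\mathcal I$ realizes $\Phi$ in both programs, so the reducts have different UE-models or SE-models, respectively. By Section 2 and symmetry, there are a program $R_0$ of the permitted kind and some $Y\in AS(\Pi_1^\Phi\cup R_0)\setminus AS(\Pi_2^\Phi\cup R_0)$. Add $Y$ to the list, paired with $R_0$, replacing its previous entry if there is one.

If $pr(Y)\subseteq\Phi$, then $\mathcal I\cup\{Y\}$ yields a WV of $\Pi_1\cup R$ that is not a CWV of $\Pi_2\cup R$. If not, then $\Phi$ is successful for $\Pi_2\cup R$ only. A larger successful guess for $\Pi_2\cup R$ would have to be $\Phi\cup pr(Y)$, with $Y$ yielding an answer set. Lemma 4(1) excludes this, so $\mathcal I$ yields a WV of $\Pi_2\cup R$ only. ∎

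We call the notion obtained for $p=0$ *negative equivalence*. For $\mathcal E=\emptyset$, it is uniform equivalence of logic programs.

### 3.2 Positive Contexts

For a logic program $P$ over $\mathcal A$ and $M\subseteq2^{\mathcal A}$, let $as(P,M)$ be the set of models of $P$ that belong to $M$ and have no refuter in $M$. The *slices* of a positive context $R$ are the sets
$$M_T=\{X\subseteq\mathcal A\mid X\cup T'\models R\text{ for some }T'\subseteq T\},\qquad T\subseteq F.$$
All slices are contained in $M_F$. They inherit closure under intersection, closure under union and upward closure from the models of $R$. If all bodies in $R$ are empty, then $M_T=\{X\mid X\cup T\models R\}$, and $M_F$ is the model set of the rules without fresh atoms.

**Lemma 6.** Let $R$ be a positive context and $P$ a logic program over $\mathcal A$.

1. $Y\cup T\in AS(P\cup R)$ iff $T$ is minimal with $Y\cup T\models R$ and $Y\in as(P,M_T)$.
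2. The restrictions to $\mathcal A$ of the answer sets of $P\cup R$ form the set $\bigcup_T as(P,M_T)$.
3. If $R$ has no disjunction, then $M_T$ can be replaced by $M_F$ in (1) and (2).

*Proof.* A refuter $X\cup T'$ of $Y\cup T$ has either $X=Y$ and $T'\subset T$, or $X\subset Y$. The two conditions in (1) exclude exactly these two cases. For (2), let $Y\in as(P,M_T)$ and choose a minimal $T'\subseteq T$ with $Y\cup T'\models R$. As $M_{T'}\subseteq M_T$, (1) applies to $Y\cup T'$. For (3), let $X\subset Y$. If $X\cup T'$ and $Y\cup T$ are models of $R$, then so is their intersection, and hence $X\in M_T$. ∎

Given $\Pi$ and $R$, we say that $Y\subseteq\mathcal A$ *occurs under* $\Phi$ if it is the restriction of an answer set of $\Pi^\Phi\cup R$. The following consequences for positive $R$ will be used throughout.

- **(O1)** If $\Phi$ is successful, then every interpretation occurring under $\Phi$ has local guess $\Phi$.
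- **(O2)** A model without refuters occurs iff it belongs to $M_F$. A model in $M_F$ that does not occur has a refuter in $M_F$.
- **(O3)** Suppose that the models and refuters of $P$ and $Q$ differ only in whether $X$ refutes $Y$. If $AS(P\cup R)\ne AS(Q\cup R)$, then $X,Y\in M_F$.

**Theorem 7.** For both CWVs and WVs, each notion in the following sequence is strictly stronger than all earlier ones: uniform equivalence; equivalence under $\mathcal C[h,0,0]$ for $h=2,3,\dots$; equivalence under $\mathcal C[\infty,0,0]$; negative equivalence; strong equivalence. Moreover, equivalence under all positive contexts does not imply negative equivalence.

*Proof.* The implications follow from the definitions and Theorem 5.

To separate $h$ from $h+1$, take atoms $a_0,\dots,a_h,b$, let $\Phi=\{\mathbf{not}\,\neg a_i\mid 0\le i\le h\}$, and let $\mathcal E=\Phi\cup\{\mathbf{not}\,\neg b\}$. By Lemma 4, there is an ELP $\Pi_1$ whose models are the sets $\{a_i\}$ at local guess $\Phi$ and the set $\{b\}$ at local guess $\mathcal E$, all without refuters. Let $\Pi_2$ have no models. Only $\Phi$ can be successful for $\Pi_1\cup R$, and it is so iff $M_F$ contains all $\{a_i\}$ but not $\{b\}$. The context $a_0\vee\dots\vee a_h$ achieves this. No context in $\mathcal C[h,0,0]$ does, since each of its rules without fresh atoms is violated by some $\{a_i\}$.

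Next, let $\mathcal A=\{a\}$ and $\mathcal E=\{\mathbf{not}\,a\}$, and compare the empty program with $a\gets\neg\,\mathbf{not}\,a$. The only difference is that, under the guess $\emptyset$, the empty set refutes $\{a\}$ in the first program only. Thus the UE-model functions differ. If a positive context makes the answer sets differ, then $\emptyset\in M_F$ by (O3). But then $\emptyset$ occurs, and the guess $\emptyset$ fails for both programs. So no positive context separates them.

Finally, negative and strong equivalence differ for $\mathcal E=\emptyset$, because uniform and strong equivalence differ in ASP (Eiter and Fink 2003). ∎

We now characterize CWV-equivalence under disjunctive facts. Fix a guess $\Phi$, and let $(P,Q)$ be $(\Pi_1^\Phi,\Pi_2^\Phi)$ or $(\Pi_2^\Phi,\Pi_1^\Phi)$. An upward closed set $U\subseteq2^{\mathcal A}$ is *safe* if $pr(Y)\subseteq\Phi$ for all $Y\in as(P,U)$. Unions of safe sets are safe, because $as(P,U\cup U')\subseteq as(P,U)\cup as(P,U')$.

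For $O\in\{P,Q\}$ and a model $Y$ of $O$, let $U(O,Y)$ be the greatest safe set that contains no refuter of $Y$ with respect to $O$. A model $Y$ of $P$ is *attainable* if $Y\in U(P,Y)$.

**Theorem 8.** Some set of disjunctive facts CWV-separates $\Pi_1$ and $\Pi_2$ iff, for some choice of $\Phi$ and $(P,Q)$,

1. the set of attainable interpretations is $\Phi$-compatible, and
2. $as(P,U)\ne as(Q,U)$ for one of the sets $U=U(O,Y)$.

*Proof.* Suppose that $AS(P\cup R)$ is $\Phi$-compatible and differs from $AS(Q\cup R)$. By Lemma 6, all slices of $R$ are safe, so every member of $\bigcup_T as(P,M_T)$ is attainable. Every attainable $Y$ belongs to $as(P,U(P,Y))$, so $pr(Y)\subseteq\Phi$. This gives (1). Moreover, some $Y$ belongs to $as(O,M_T)\setminus as(O',M_T)$, where $\{O,O'\}=\{P,Q\}$. Then $M_T\subseteq U(O,Y)$, so $Y$ also witnesses (2).

Conversely, enumerate the sets $U(O,Y)$ as $U_1,\dots,U_m$ and take fresh atoms $t_1,\dots,t_m$. The set of all $Y\cup T$ such that $Y\in U_j$ for some $t_j\in T$ is non-empty and upward closed. It is therefore the model set of a set $R$ of disjunctive facts. The slices of $R$ are unions of the $U_j$, and hence safe. Further, $M_{\{t_j\}}=U_j$, and $\{t_j\}$ is minimal for every $Y\in U_j$. By Lemma 6, (1) and (2), the set $AS(P\cup R)$ is $\Phi$-compatible and differs from $AS(Q\cup R)$. ∎

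## 4 Complexity of ELP Intermediate Equivalences

This section proves our main result.

**Theorem 9.** For every fixed arity class $\mathcal C$, deciding CWV-equivalence and WV-equivalence of two ELPs under $\mathcal C$ is complete, under polynomial-time many-one reductions, for the classes given in Table 1.

We begin with $n\ge1$. If $p\ge1$, the claim follows from Theorem 5 and Faber et al. (2019a). If $p=0$, hardness holds already for $\mathcal E=\emptyset$. For membership, the UE-model functions differ iff the reducts have different UE-models for some guess that is realizable in one of the programs. Realizability has a certificate of at most $|\mathcal E|+1$ models, so this condition is in $\Sigma^P_2$.

From now on, $n=0$. Theorem 9 will follow from Proposition 11 and Theorems 12, 13, 14, 16 and 18.

### 4.1 Small Contexts

If $p\ge2$, two body atoms $a,a'$ can be replaced by a fresh atom $d$, defined by the rules $d\gets a,a'$ and $a\gets d$ and $a'\gets d$. If $h\ge2$ and $p\ge1$, two head atoms can be replaced by a fresh $d$, defined by $a\vee a'\gets d$ and $d\gets a$ and $d\gets a'$. Each step extends the models of the context by the value of a monotone function. It thus preserves their inclusion order, and with it both kinds of separation. We may therefore assume that
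$$p=0\quad\text{or}\quad(h,p)\in\{(1,1),(1,\infty),(\infty,1),(\infty,\infty)\}.$$

**Lemma 10.** Let $R\in\mathcal C$.

1. If $h=1$, then some $R'\in\mathcal C$ without fresh atoms separates the same ELPs over $\mathcal A$ as $R$.
2. Let $h\ge2$ and $T_1,\dots,T_m\subseteq F$. Some $R'\in\mathcal C$ with fresh atoms $F'=\{t_1,\dots,t_m\}$ has the model set
$$N=\{Y\cup F'\mid Y\in M_F\}\ \cup\ \bigcup_j\{Y\cup(F'\setminus\{t_j\})\mid Y\in M_{T_j}\}.$$
Apart from empty ones, its slices are $M_F,M_{T_1},\dots,M_{T_m}$. If $as(P,M_{T_j})\ne as(Q,M_{T_j})$ for some $j$, then $AS(P\cup R')\ne AS(Q\cup R')$.
3. If $R$ CWV-separates two ELPs, then so does some $R'\in\mathcal C$ with at most $|\mathcal E|+2$ fresh atoms.

*Proof.* (1) Take the prime implicates of $M_F$ and apply Lemma 6(3).

(2) If $p=0$, let $R'$ contain the rules of $R$ without fresh atoms and all $t_j\vee t_k$ with $j\ne k$. For each head $H$ in $R$ that meets $F$ but not $T_j$, add the disjunction of $(H\cap\mathcal A)\cup\{t_j\}$. These rules define $N$ and have at most $h$ atoms.

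If $p\ge1$, take the prime implicates of $N$. The set $N$ contains $\mathcal A\cup F'$ if $R$ has no constraints. If $p=1$, it is closed under union, because each slice is closed under union and contained in $M_F$.

In both cases the slices can be read off from $N$. The last claim follows from Lemma 6(1), since $F'\setminus\{t_j\}$ is minimal for every $Y\in M_{T_j}$.

(3) By (1), we may assume $h\ge2$. Some guess $\Phi$ is successful for one combined program, and the two programs have different answer sets under it. Choose at most $|\mathcal E|+1$ slices that supply a $\Phi$-compatible set of occurring interpretations, and one slice on which the programs differ. Apply (2). By Lemma 6(2), no new interpretation occurs, so $\Phi$ remains successful, and the difference persists. ∎

**Proposition 11.** Both equivalence problems are in coNEXP. CWV-equivalence is in $\Pi^P_3$ if $p=0$ and $h<\infty$, or if $h=p=1$. WV-equivalence is in $\Pi^P_4$ if $h=1$ and $p\le1$.

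*Proof.* In the cases of the last two claims, rules have bounded length, so Lemma 10 gives a separating context of polynomial size if there is one at all. Guess it, together with $\Phi$. A $\Sigma^P_2$ oracle suffices to test whether $\Phi$ is successful and whether the answer sets differ. A $\Sigma^P_3$ oracle suffices to test whether a larger guess is successful.

For the first claim, let $R$ be separating. If $h=1$, guess a context without fresh atoms and evaluate both programs exhaustively. If $h\ge2$, choose one slice for each program, each guess and each interpretation occurring under that guess. For each guess under which the answer sets differ, also choose a slice on which the programs differ. Lemma 10(2) gives a context $R'$ with $m=2^{O(|\mathcal A|+|\mathcal E|)}$. It preserves the successful guesses of both programs and all differences between their answer sets, so it is separating.

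The set $N$ has at most $(m+1)2^{|\mathcal A|}$ members. If $p=0$, guess rules of the forms used in the proof of Lemma 10(2) and compute $N$. Otherwise, guess $N$ and check the closure conditions of $\mathcal C$. The answer sets under all guesses can then be computed from $N$ in exponential time. ∎

**Theorem 12.** If $h,p\ge2$, then CWV-equivalence under $\mathcal C$ is coNP-complete.

*Proof.* **Upper Bound.** Let $R$ be separating, with $|F|\le|\mathcal E|+2$ and model set $M$. Regard the epistemic reducts as programs over $\mathcal A\cup F$. For some guess $\Phi$, they can be named $P$ and $Q$ so that $as(P,M)$ is $\Phi$-compatible and some $Y$ belongs to exactly one of $as(P,M)$ and $as(Q,M)$.

Build $M'\subseteq M$ as follows. Start with at most $|\mathcal E|+1$ members of $as(P,M)$ that form a $\Phi$-compatible set. Add $Y$, a $Q$-refuter of $Y$ in $M$ if there is one, and $\mathcal A\cup F$ if it belongs to $M$. Then, for each chosen model of $P$ that has a $P$-refuter in $M$, add one such refuter, and repeat with the new members.

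Each initial member starts a strictly descending chain, so $M'$ has polynomial size. By construction, $as(P,M')=as(P,M)\cap M'$, and $Y\in as(Q,M')$ iff $Y\in as(Q,M)$. Hence $M'$ is the model set of a separating context in $\mathcal C$. Given $\Phi$ and $M'$, this can be verified in polynomial time.

**Lower Bound.** The class contains all unary programs, so for $\mathcal E=\emptyset$ the problem is strong equivalence of logic programs. ∎

### 4.2 Candidate World Views

We specify ELPs by tables that list all models, together with their local guesses and refuters. A *block* consists of atoms $u_1,\bar u_1,\dots,u_k,\bar u_k$ with $k\ge1$. The *code* $[v]$ of a word $v\in\{0,1\}^k$ contains $u_i$ if $v_i=1$, and $\bar u_i$ otherwise. A subscript indicates the block. Distinct codes in a block are incomparable.

Each table has a fixed number of rows. Each row is a fixed combination, by conjunction and disjunction, of conditions with polynomial-size CNFs. Examples are that a block is empty, is full, or holds a code, that two codes are equal, or that given codes satisfy a CNF. Distributing the fixed number of disjunctions gives polynomial-size CNFs $\mu$ and $\kappa$. Hence Lemma 4 turns each table into an ELP in polynomial time.

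When an epistemic literal is *named* by an atom, we write guesses as sets of these names.

**Theorem 13.** If $p\le1$, then CWV-equivalence under $\mathcal C$ is $\Pi^P_3$-hard.

*Proof.* Deciding $\exists x\forall y\exists z\,\psi$, with $\psi$ in CNF, is $\Sigma^P_3$-complete (Stockmeyer 1976). Take blocks $B_x,B_y,B_z$ and atoms $b,e$. For each atom $a\ne e$, let $\mathcal E$ contain $\mathbf{not}\,\neg a$, named $a$. Let $\Phi_x=[x]\cup B_y\cup B_z$.

| Model | Local guess | Refuters |
|---|---|---|
| $\{a\}$, for $a\in\Phi_x$ | $\Phi_x$ | none |
| $\{b\}\cup[y]\cup B_z$ | $\Phi_x\cup\{b\}$ | all $\{b\}\cup[y]\cup[z]$ with $\psi(x,y,z)$ |
| $\{b,e\}$ | $\Phi_x\cup\{b\}$ | $\{b\}$ in $\Pi_1$, none in $\Pi_2$ |

If $x$ satisfies $\forall y\exists z\,\psi$, then $\Phi_x$ is successful for $\Pi_1$ but not for $\Pi_2$, so the empty context separates them.

Conversely, let $R\in\mathcal C$ be separating. By (O1), the guess in question is some $\Phi_x$, since $[x]$ has no witnesses at local guess $\Phi_x\cup\{b\}$. All singletons in the first row are needed as witnesses and thus lie in $M_F$. By (O3), so does $\{b\}$. As $M_F$ is closed under union, it contains all models of the second row. None of them occurs, so each has a refuter. Hence $x$ satisfies $\forall y\exists z\,\psi$. ∎

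**Theorem 14.** If $h=\infty$ and $p=0$, then CWV-equivalence under $\mathcal C$ is EXP-complete. Hardness holds with only two epistemic literals.

*Proof.* **Upper Bound.** The only possible constraint is the empty one, and a context containing it separates nothing. We can thus use Theorem 8. To compute $U(O,Y)$, start with the set $U$ of all interpretations that do not refute $Y$ with respect to $O$. Repeatedly delete any $X$ that has a superset outside $U$, or that satisfies $X\in as(P,U)$ and $pr(X)\not\subseteq\Phi$. No step removes a member of a safe subset of $U$, and the final set is safe. Doing this for all $\Phi$, $O$ and $Y$ takes exponential time.

**Lower Bound.** Consider the following problem. Given words $r,r'\in\{0,1\}^k$ and a CNF $\chi(v,w,w',u)$, call $(v,w,w')$ a *move* if $\chi(v,w,w',u)$ holds for some $u$. A *solution* is a set $S\subseteq\{0,1\}^k$ with $r\in S$ and $r'\notin S$ that contains $w$ or $w'$ for every move $(v,w,w')$ with $v\in S$.

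The existence of a solution is EXP-hard, as EXP equals alternating polynomial space (Chandra et al. 1981). Indeed, take an alternating machine that always halts, has binary branching, and has a unique rejecting halting configuration $r'$. Let $r$ be the initial configuration. The moves are the triples where $v$ is existential with successors $w,w'$, or $v$ is universal and $w=w'$ is a successor. The bits $u$ hold the gate values of a circuit recognizing these triples. A solution exists iff the machine accepts.

Take four blocks and an atom $b$, and let $\mathcal E=\{\mathbf{not}\,b,\mathbf{not}\,\neg b\}$. Let $\Pi_2$ have no models, and define $\Pi_1$ as follows.

| Model | Local guess | Refuters |
|---|---|---|
| $[r]_1$ | $\{\mathbf{not}\,b\}$ | none |
| $\{b\}\cup[v]_1\cup[w]_2\cup[w']_3\cup[u]_4$, if $\chi(v,w,w',u)$ | $\mathcal E$ | $[w]_2$ and $[w']_3$ |
| $\{b\}\cup[w]_1\cup[w]_s$, for $s\in\{2,3\}$ | $\mathcal E$ | $[w]_1$ |
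| $\{b\}\cup[r']_1$ | $\mathcal E$ | none |

By (O1), only $\{\mathbf{not}\,b\}$ can be successful. So a context is separating iff, under this guess, $[r]_1$ occurs and no model of the other rows does.

Let $R$ be separating, and let $S=\{v\mid[v]_1\in M_F\}$. Then $r\in S$. Since $M_F$ is upward closed, (O2) and the last row give $r'\notin S$. For a move $(v,w,w')$ with $v\in S$, the second row gives $[w]_2\in M_F$ or $[w']_3\in M_F$. The third row then gives $w\in S$ or $w'\in S$. Hence $S$ is a solution.

Conversely, let $S$ be a solution. Let $U$ be the upward closure of $\{[v]_s\mid v\in S,\ s\le3\}$, and take disjunctive facts over $\mathcal A$ with model set $U$. Then $[r]_1$ occurs, and the model of the last row is not in $U$. A model of the third row that lies in $U$ has $w\in S$. A model of the second row that lies in $U$ has one of $v,w,w'$ in $S$, and hence one of $w,w'$. In both cases, it has a refuter in $U$. So the context is separating. ∎

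**Corollary 15.** There are pairs of ELPs of size polynomial in $k$ that can be separated by disjunctive facts, but not by fewer than $2^{k-1}$ of them. This holds for CWVs and for WVs.

*Proof.* In the reduction above, CWVs and WVs coincide. Let $r$ have even parity and $r'$ odd parity. Take the moves $(r,v,v)$ for even $v$ and $(v,r',r')$ for odd $v$. The only solution is the set of even words. Thus, in a separating context, $[v]_1$ satisfies all rules without fresh atoms iff $v$ is even. The words whose codes violate one such rule form a subcube or the empty set. A subcube without even words is a single word, so each odd word needs its own rule. ∎

For the remaining exponential bounds we use the NEXP-complete *tiling problem* (see Papadimitriou 1994, Chapter 20). We are given $k\ge1$ in unary, a set $\Gamma$ of at least two tiles, horizontal and vertical compatibility relations, and a tile $c_0$. The question is whether the $2^k\times2^k$ grid has a compatible tiling with $c_0$ at the origin.

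For positions $x,y$ and tiles $c,d$, call $(x,c,y,d)$ a *conflict* in each of the following cases:

- $x=y$ and $c\ne d$;
- $x$ is the origin and $c\ne c_0$;
- $y$ is the right or upper neighbour of $x$, and $(c,d)$ violates the respective relation.

A tiling exists iff there are maps $\tau_1,\tau_2$ from positions to tiles such that no $(x,\tau_1(x),y,\tau_2(y))$ is a conflict.

For $s\in\{1,2\}$, take a block $B_s$ for positions and a copy $\Gamma_s=\{c_s\mid c\in\Gamma\}$ of the tiles. Write $[x,c]_s=[x]_s\cup\{c_s\}$. Conflicts have polynomial-size CNFs in this encoding. In particular, $v=u+1$ holds iff $u$ has a zero bit and each bit differs between $u$ and $v$ exactly when all lower bits of $u$ are one. This takes $O(k^2)$ clauses.

**Theorem 16.** If $h=1$ and $p\ge2$, or $h\ge2$ and $p=1$, then CWV- and WV-equivalence under $\mathcal C$ are coNEXP-hard.

*Proof.* We treat both cases at once. The atoms are those above, together with $b$, $e$ and $g$. For each $a\in B_1\cup B_2\cup\{b,g\}$, the set $\mathcal E$ contains one literal named $a$.

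- If $p=1$, this literal is $\mathbf{not}\,\neg a$. Let $\langle S\rangle=S$ and $K_s=\Gamma_s$.
- If $h=1$, this literal is $\mathbf{not}\,a$. Let $\langle S\rangle=\mathcal A\setminus S$ and $K_s=\emptyset$.

In both cases, the profile of $\langle S\rangle$ consists of the names in $S$, and $\{S\mid\langle S\rangle\in M_F\}$ is closed under union for every $R\in\mathcal C$. Let $\Phi=B_1\cup B_2\cup\{g\}$.

| Model | Local guess | Refuters |
|---|---|---|
| $\langle\{g\}\rangle$, and $\langle\{a\}\cup K_s\rangle$ for $a\in B_s$ | $\Phi$ | none |
| $\langle\{b\}\cup[x]_s\cup K_s\rangle$ | $\Phi\cup\{b\}$ | all $\langle\{b\}\cup[x,c]_s\rangle$ with $c\in\Gamma$ |
| $\langle\{b\}\cup[x,c]_1\cup[y,d]_2\rangle$, for each conflict | $\Phi\cup\{b\}$ | none |
| the larger of $\langle\{b\}\rangle$ and $\langle\{b,e\}\rangle$ | $\Phi\cup\{b\}$ | the smaller one in $\Pi_1$, none in $\Pi_2$ |

Only $\Phi$ can be successful, since $g$ has no witness at local guess $\Phi\cup\{b\}$. Hence CWVs and WVs coincide. The guess $\Phi$ is successful iff exactly the models of the first row occur.

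Let $R$ be separating, and let $\mathcal S=\{S\mid\langle S\rangle\in M_F\}$. Then $\mathcal S$ contains all $\{a\}\cup K_s$ with $a\in B_s$ and, by (O3), also $\{b\}$. By closure under union, all models of the second row lie in $M_F$. By (O2), for each $s$ and $x$ there is a tile $\tau_s(x)$ with $\{b\}\cup[x,\tau_s(x)]_s\in\mathcal S$. If $(x,\tau_1(x),y,\tau_2(y))$ were a conflict, closure under union would put a model of the third row into $M_F$, and it would occur. So a tiling exists.

Conversely, let $\tau$ be a tiling. Let $\mathcal S$ consist of all unions of the sets
$$\emptyset,\quad\mathcal A,\quad\{g\},\quad\{b\},\quad\{b,e\},\quad\{a\}\cup K_s\ \ (a\in B_s),\quad\{b\}\cup[x,\tau(x)]_s.$$
The family $\{\langle S\rangle\mid S\in\mathcal S\}$ contains $\mathcal A$ and has the closure property of $\mathcal C$. It is therefore the model set of a context in $\mathcal C$ over $\mathcal A$. All models of the first row occur, and all models of the second row are refuted.

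If $\{b\}\cup[x,c]_1\cup[y,d]_2\in\mathcal S$, then $c_1$ is supplied by a listed set contained in this set. This can only be $\{b\}\cup[x,\tau(x)]_1$. So $c=\tau(x)$, and likewise $d=\tau(y)$. Thus no model of the third row occurs. The model of the last row occurs for $\Pi_2$ only, so the context is separating. ∎

### 4.3 World Views

A context that is to produce a WV must also make all larger guesses fail. We exploit this to force interpretations into $M_F$ one after another, even if the class of contexts has no closure property.

Take atoms $e,a_1,a_2,a_3$, a block for words $w$, and a set $B=\{a_4,\dots,a_N\}$ of further atoms. Let $\mathcal E$ contain $\mathbf{not}\,e$, named $a_0$, and $\mathbf{not}\,\neg a$, named $a$, for each atom $a\ne e$. Define
$$I_0=\emptyset,\qquad I_j=\{e,a_j\}\ \ (1\le j\le N),\qquad G_w=\{e\}\cup[w],\qquad C_j=\{a_0,\dots,a_j\}.$$
Then $pr(I_j)=\{a_j\}$ and $pr(G_w)=[w]$.

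The construction is parametrized by an *inner table*. For each $w$, it lists pairs $(S,Z)$ with $\emptyset\ne S\subset Z\subseteq B$, together with refuters of $\{e\}\cup S$. All local guesses at which $\Pi_1$ and $\Pi_2$ have models are of the form $[w]\cup V$ with $V\subseteq C_N$.

| Row | Model | Condition on $V$ | Refuters |
|---|---|---|---|
| 1 | $G_w$ | none | none |
| 2 | $I_0$ | $C_1\subseteq V\ne C_N$ | none |
| 3 | $I_1$ | $a_1\in V$ | $I_0$ in $\Pi_1$ if $V=\{a_1\}$; otherwise none |
| 4 | $I_j$, for $j\ge2$ | $V=C_l$ with $l\ge j$ | none |
| 5 | $\{e\}\cup S$ | $V=C_1\cup Z$ with $(S,Z)$ listed | as listed |

Given a context and a word $w$, call a non-empty set $Z\subseteq B$ *fixed* if it is the union of all $S$ such that $\{e\}\cup S$ occurs, as a model of row 5, under the guess $[w]\cup C_1\cup Z$. If $Z$ is fixed, then all these $S$ are listed together with $Z$ itself.

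**Lemma 17.**

1. If a positive context WV-separates $\Pi_1$ and $\Pi_2$, then $I_0,\dots,I_N\in M_F$, and for some $w$ no set is fixed.
2. Let $D_1,\dots,D_m$, with $m\ge0$, be sets of the form $\{e\}\cup S$ with $\emptyset\ne S\subseteq B$. Let $R$ consist of the rules $t_i\vee t_j$ for $i\ne j$ and $t_j\vee a$ for $a\in D_j$, where $t_1,\dots,t_m$ are fresh. Its non-empty slices are $2^{\mathcal A}$ and the sets $\{X\mid D_j\subseteq X\}$. If for some $w$ no set is fixed, then $R$ WV-separates $\Pi_1$ and $\Pi_2$.

*Proof.* We first examine two kinds of guesses.

**(A)** Under $[w]\cup C_j$ with $1\le j<N$, the models are $G_w,I_0,\dots,I_{j+1}$, and they have no refuters. Indeed, row 4 does not apply to $I_l$ for $l>j+1$. Row 5 does not apply for $j\ge2$ because $a_2\in V$, nor for $j=1$ because it would require $S=Z$. Hence, if $G_w,I_0,\dots,I_j\in M_F$, this guess is successful iff $I_{j+1}\notin M_F$.

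**(B)** Under $[w]\cup C_1\cup Z$ with $\emptyset\ne Z\subseteq B$, the models are $G_w$, $I_0$, $I_1$ and those of row 5. Row 4 does not apply, since the local guess of each $I_j$ meets $B$ but misses $a_2$ or $a_3$. Hence, if $G_w,I_0,I_1\in M_F$, this guess is successful iff $Z$ is fixed.

(1) Successful guesses have the form $[w]\cup V$, and those with different $w$ are incomparable. Choose $w$ such that the programs differ in their WVs with guesses of this form. Some such guess is successful for one of the programs, so $G_w\in M_F$. The answer sets must differ under one of these guesses, and they can differ only under $[w]$ and $[w]\cup\{a_1\}$. So $I_0,I_1\in M_F$ by (O3).

No proper superset of $[w]\cup\{a_1\}$ is successful. Otherwise it would be successful for both programs, neither of the two smaller guesses would give a WV, and the WVs for $w$ would coincide. By (A) and induction, $I_2,\dots,I_N\in M_F$. By (B), no set is fixed.

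(2) A model of $R$ omits at most one $t_j$, and then contains $D_j$. This gives the slices. Under the guess $[w]$, the models are $G_w$ and $I_1$. The only slice containing $I_1$ also contains $I_0$. So $I_1$ occurs for $\Pi_2$ but not for $\Pi_1$, and $[w]$ is successful for $\Pi_1\cup R$ only.

Suppose that $[w]\cup V$ with $V\ne\emptyset$ is successful for $\Pi_1\cup R$. Then $V\ne\{a_1\}$, since $I_1$ does not occur under that guess. So some element of $V$ has a witness from row 2, 4 or 5, which gives $C_1\subseteq V$. If $V$ contains $a_2$ or $a_3$, that element has a witness from row 4. Hence either $V=C_j$ for some $j\ge1$, or $V=C_1\cup Z$ with $\emptyset\ne Z\subseteq B$. For $V=C_N$, the literal $a_0$ has no witness. All other cases fail by (A) and (B). Thus $[w]$ gives a WV of $\Pi_1\cup R$ only. ∎

**Theorem 18.** WV-equivalence under $\mathcal C$ is coNEXP-hard if $h\ge2$, and $\Pi^P_4$-hard if $h=1$ and $p\le1$.

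*Proof.* **The case $h\ge2$.** We reduce from the tiling problem. The word $w$ is a single bit and plays no role. Let $B$ consist of $B_1,B_2,\Gamma_1,\Gamma_2$ and a further block whose codes $q(s,x)$ represent pairs of an index $s\in\{1,2\}$ and a position $x$. The inner table is as follows.

| $S$ | $Z$ | Refuters |
|---|---|---|
| $\{a\}$, for $a\in q(s,x)$ | $q(s,x)$ | none |
| $[x,c]_s$ | $q(s,x)\cup[x,c]_s$ | $I_0$ |
| $[x,c]_1$ or $[y,d]_2$, for each conflict | $[x,c]_1\cup[y,d]_2$ | $I_0$ |

Call $[x,c]_s$ *selected* if $\{e\}\cup[x,c]_s$ lies in a slice that does not contain $I_0$. By Lemma 6, whenever this interpretation is a model, it occurs iff $[x,c]_s$ is selected.

Assume that $I_0,\dots,I_N\in M_F$. A set $q(s,x)$ is covered by its singletons, so it is fixed iff there is no tile $c$ with $[x,c]_s$ selected. A set $Z$ of the second row is never fixed, since its part $q(s,x)$ is not covered. A set $Z$ of the third row is fixed iff both of its parts are selected. Thus no set is fixed iff every pair $(s,x)$ has a selected tile and no conflict has both parts selected.

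By Lemma 17(1), a separating context therefore yields a tiling. Conversely, given a tiling $\tau$, apply Lemma 17(2) to the sets $\{e\}\cup[x,\tau(x)]_s$. Exactly the sets $[x,\tau(x)]_s$ are then selected, and we obtain a separating context in $\mathcal C[2,0,0]\subseteq\mathcal C$.

**The case $h=1$ and $p\le1$.** Deciding $\exists w\forall x\exists y\forall z\,\neg\psi$, with $\psi$ in CNF, is $\Sigma^P_4$-complete (Stockmeyer 1976). We may assume that $x$ has at least two bits. Let $B$ consist of blocks $B_x,B_y,B_z$, and take the following inner table.

| $S$ | $Z$ | Refuters |
|---|---|---|
| $\{a\}$, for $a\in[x]$ | $[x]$ | none |
| $[y]\cup B_z$ | $[x]\cup[y]\cup B_z$ | all $\{e\}\cup[y]\cup[z]$ with $\psi(w,x,y,z)$ |

Let $R\in\mathcal C$ satisfy $I_0,\dots,I_N\in M_F$. By closure under union, $M_F$ contains every $\{e\}\cup S$ with $\emptyset\ne S\subseteq B$. By Lemma 6(3), a model of row 5 then occurs iff it has no refuters. Only sets $[x]$ can be fixed, and $[x]$ is fixed iff $\forall y\exists z\,\psi(w,x,y,z)$.

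By Lemma 17(1), the existence of a separating context thus implies that the formula is true. If the formula is true, then the empty context is separating, by Lemma 17(2) with $m=0$. ∎

This completes the proof of Theorem 9.

## 5 Conclusions

We have classified the equivalence of ground ELPs under all arity classes of contexts. Where ASP has two notions, ELPs have infinitely many, and their complexity ranges from coNP to coNEXP.

The classification has consequences for program optimization. Exact replaceability under disjunctive input or under Horn rules cannot be decided in polynomial time. Unless EXP is contained in the polynomial hierarchy, it also has no polynomial-time reduction to answer set existence or world view existence for ground programs. Negative equivalence offers an alternative for disjunctive input. It guarantees replaceability under all disjunctive facts and constraints, has a model-theoretic characterization, and is no harder to decide than uniform equivalence in ASP.

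Two questions remain for future work. Our reductions use doubly negated atoms in the compared programs, and we have not determined which lower bounds persist without them. It would also be interesting to classify contexts that mix several rule shapes with incomparable arities, such as disjunctive facts together with unary rules.
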